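# How Wasteful is Multidimensional Signaling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one talent and one signal, isoelastic signaling dissipates the fraction $\beta/(\beta+\sigma)$ of surplus (Frankel and Kartik, 2026). This paper determines whether separation is possible, and its least cost, for an arbitrary set of types and finitely many signals. Benefits depend only on the perceived type. Costs are multiplicative and add across signals. Single crossing is not assumed. The least cost is a supremum over trees of would-be imitators, and separation is possible exactly when this supremum never exceeds the benefit. It is always possible if agents can also burn money. In homogeneous environments the least waste ratio is then $1-\frac{\sigma}{\beta+\sigma}\check V/V$, where $\check V$ is a convex envelope of the benefit $V$. Whether or not money can be burned, every D1 equilibrium gives each type at least its least-cost separating payoff with burning. For compact type spaces and continuous primitives, this bound is tight across priors.

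## 1. Introduction

People signal in many ways at once. A college applicant has several talents and displays them through grades, tests, essays and activities. Yet most of signaling theory, following Spence (1973), ranks types on a line and assumes that better types have lower marginal costs.

In that setting, Frankel and Kartik (2026), hereafter FK, ask what share of surplus is spent on separation. If benefits rise with type at elasticity $\beta$ and costs fall at elasticity $\sigma$, their answer is $\beta/(\beta+\sigma)$. They obtain it by integrating a differential equation upward from the lowest type. With several talents there is no single line along which to integrate. A type must deter imitators from every direction, some of them distant, and a separating equilibrium need not exist. So when can types separate, and how much must they waste to do so?

This paper answers both questions when costs are multiplicative, as in FK, and add across finitely many signals. The type space is any set. No order, continuity or single-crossing property is imposed.

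The idea is as follows. Suppose a group of types can, in total, perform every activity as cheaply as type $\theta$. Any action that deters each member must then cost $\theta$ at least the group's total gain from imitating her. Each member must in turn deter a group of her own, and so on. Theorem 1 in Section 3 shows that these *trees of imitators* are the only obstacle to separation. The supremum of their gains is the least cost of separating, and separation is possible if and only if no type's supremum exceeds her benefit. That condition always holds if agents can burn money.

The supremum has a closed form in two multidimensional versions of FK's isoelastic environment. In the first, scaling up all talents raises the benefit $V$ at elasticity $\beta$ and lowers all costs at elasticity $\sigma$. Theorem 2 shows that, with money burning, the least waste ratio is

$$
1-\frac{\sigma}{\beta+\sigma}\cdot\frac{\check V(\theta)}{V(\theta)},
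$$

where $\check V$ is the convex envelope of the benefit, viewed as a function of marginal costs. FK's constant is thus a floor. It is exceeded when, for instance, talents are strong complements, because a well-rounded type must then outdo a mixture of specialists. In the second version, each talent has its own constant elasticity in the benefit and in each signal's cost. Theorem 3 shows that a linear program takes the place of $\beta/\sigma$.

Section 4 allows pooling. Whether or not money can be burned, every equilibrium satisfying D1 gives each type at least her least-cost separating payoff with burning. With compact types and continuous primitives, no better bound holds for all priors.

Section 5 considers tournaments with $n$ independent standard lognormal talents, a monotone measure of merit that treats talents alike, and bounded cost elasticities. Separation dissipates all but $O(1/\sqrt{\ln n})$ of the prize, even with only two contestants. This order is sharp.

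**Related Literature.** The closest work on multidimensional separation is by Quinzii and Rochet (1985) and Engers (1987), who build on Riley (1979). Quinzii and Rochet study one signal per characteristic with separable linear costs, using differential conditions and convexity. The existence criterion in part 2 of Theorem 2 is in their spirit. Engers constructs a Pareto-dominant separating outcome under a sufficient condition that links marginal costs to value. His costs need not be multiplicative. For multiplicative costs, Theorem 1 gives a condition that is necessary as well as sufficient, together with the exact cost. More recently, Vaccari (2026) finds least-cost separation with two types and two instruments, and Whitmeyer (2026) studies coarse certification of a one-dimensional type.

The method is linear duality. Trees extend the chains of Rockafellar (1970) and Rochet (1987), which Kos and Messner (2013) use to find extremal transfers. They are also related to the dual flows of Cai, Devanur and Weinberg (2016). Chains suffice when the only instrument costs all types the same. Branching is needed when there are several instruments with type-specific costs.

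Money burning appears in Milgrom and Roberts (1986) and Austen-Smith and Banks (2000). With it, least-cost separation is a version of the Rothschild–Stiglitz–Wilson allocation of Maskin and Tirole (1992), who show that this allocation bounds an informed principal's payoffs from below. Theorem 4 gives a counterpart for D1 equilibria of the signaling game itself. Cho and Sobel (1990) and Ramey (1996) study D1 under sorting conditions that are not assumed here. The existence argument in Appendix B adapts that of Azevedo and Gottlieb (2017).

## 2. Model

An agent privately knows her type $\theta$, an element of an arbitrary nonempty set $\Theta$. She chooses the levels $a\in\mathbb R^m_{\ge0}$ of $m$ observable signals. If she is perceived to be type $\hat\theta$, her payoff is

$$
V(\hat\theta)-\sum_{j=1}^m D_j(a_j)S_j(\theta).
$$

In FK's terms, $D_j$ is the *difficulty* of signal $j$ and $S_j$ is the *strain* it imposes.

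**Assumption 1.** The benefit $V:\Theta\to\mathbb R_{\ge0}$ has infimum zero. Each $D_j$ is an increasing bijection of $\mathbb R_{\ge0}$, and each $S_j$ takes values in $(0,\infty)$.

Measure actions by $x_j=D_j(a_j)$, so that the cost is $x\cdot S(\theta)$. Inequalities between vectors are coordinatewise.

*Money burning* is a signal whose strain is identically one. It may be read as giving up part of the reward, say by accepting a lower wage. A superscript $\circ$ marks objects in the game to which this signal has been added.

**Equilibrium.** A *separating equilibrium* is a strategy $X:\Theta\to\mathbb R^m_{\ge0}$ whose payoff $U(\theta):=V(\theta)-X(\theta)\cdot S(\theta)$ satisfies

$$
U(t)\ge0\quad\text{and}\quad U(t)\ge V(\theta)-X(\theta)\cdot S(t)\qquad\text{for all }t,\theta\in\Theta. \tag{1}
$$

Off-path actions receive benefit zero. We allow this even when the infimum of $V$ is not attained, which amounts to adding a worthless type who cannot signal. By (1), types who share an action have the same $V$, so the action reveals everything on which the benefit depends. Mixing adds nothing, because selecting one optimal revealing action for each type preserves payoffs.

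**The Waste Ratio.** Following FK, the *waste ratio* of a type with $V(\theta)>0$ is her equilibrium cost divided by $V(\theta)$. A separating equilibrium is *least-cost* if it minimizes every type's cost among separating equilibria. We write $W(\theta)$ for its waste ratio.

## 3. The Waste of Separation

### 3.1. Trees of Imitators

**Definition 1.** A *tree for $\theta$* is a finite rooted tree in which each node $u$ has a type $\theta_u$ and a mass $\mu_u>0$. The root has type $\theta$ and mass one, and every node $u$ satisfies

$$
\sum_{u'\text{ child of }u}\mu_{u'}S(\theta_{u'})\le\mu_uS(\theta_u). \tag{2}
$$

The tree's *temptation* is

$$
\sum_u\ \sum_{u'\text{ child of }u}\mu_{u'}\bigl[V(\theta_u)-V(\theta_{u'})\bigr].
$$

Let $K(\theta)\in[0,\infty]$ be the supremum of temptation over all trees for $\theta$.

Condition (2) says that a node's children can jointly perform any action as cheaply as the node itself. Temptation is the total gain in benefit if every node were mistaken for its parent. A type may appear at many nodes, and the root alone is a tree.

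**Theorem 1.** *Under Assumption 1:*

1. *A separating equilibrium exists if and only if $K(\theta)\le V(\theta)$ for every $\theta$.*
2. *In that case there is a least-cost separating equilibrium, and each type's cost in it is $K(\theta)$. Hence $W(\theta)=K(\theta)/V(\theta)$.*
3. *With money burning, the condition in part 1 always holds.*

Trees do not involve difficulty, and temptation is linear in $V$. So FK's invariance of waste to difficulty and to the scale of benefits holds in every dimension.

**Proof.** Take a separating equilibrium with costs $C^*(\theta):=X(\theta)\cdot S(\theta)$, and a tree for $\theta$. At any node $u$, first (2) and then (1) give

$$
\mu_uC^*(\theta_u)\ge\sum_{u'}\mu_{u'}X(\theta_u)\cdot S(\theta_{u'})\ge\sum_{u'}\mu_{u'}\bigl[C^*(\theta_{u'})+V(\theta_u)-V(\theta_{u'})\bigr],
$$

where the sums are over the children of $u$. Add these inequalities over all nodes. The cost of every node but the root cancels, so $C^*(\theta)$ is at least the temptation. Thus $K\le C^*\le V$.

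Conversely, suppose $K\le V$. We construct an equilibrium with costs $K$. Fix $\theta$, put $g(t):=K(t)+V(\theta)-V(t)$, and define for $c\in\mathbb R^m_{>0}$

$$
H(c):=\sup\Bigl\{\sum_i\lambda_ig(t_i):\ \sum_i\lambda_iS(t_i)\le c\Bigr\}.
$$

The supremum is over finite, possibly empty, lists of types $t_i$ and weights $\lambda_i>0$. The function $H$ is nonnegative, nondecreasing, positively homogeneous and superadditive. It also satisfies $H(S(t))\ge g(t)$ for all $t$.

We claim that $H(S(\theta))=K(\theta)$. One inequality follows from $g(\theta)=K(\theta)$. For the other, take a list that is feasible at $S(\theta)$. Choose a tree for each $t_i$, multiply its masses by $\lambda_i$, and attach all these trees below a root of type $\theta$. The result is a tree for $\theta$. Taking suprema over the attached trees gives $K(\theta)\ge\sum_i\lambda_ig(t_i)$, proving the claim.

Every $c$ lies below a multiple of $S(\theta)$, so $H$ is finite. Being concave on an open set, it has a supergradient $X(\theta)$ at $S(\theta)$. Monotonicity gives $X(\theta)\ge0$. Homogeneity gives $X(\theta)\cdot S(\theta)=K(\theta)$, and hence $X(\theta)\cdot c\ge H(c)$ for all $c$. In particular,

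$$
X(\theta)\cdot S(t)\ge K(t)+V(\theta)-V(t)\qquad\text{for all }t.
$$

Carrying out this construction for every $\theta$ yields (1) with $U=V-K$. This proves parts 1 and 2.

With money burning, (2) implies that $p_u:=\mu_u-\sum_{u'\text{ child of }u}\mu_{u'}$ is nonnegative. These numbers sum to one. Let $T$ be the type of a node drawn with probabilities $p_u$. Collecting terms shows that temptation equals $V(\theta)-\mathbb E[V(T)]$, which is at most $V(\theta)$. This proves part 3. ∎

The last step shows that the least-cost payoff with burning is

$$
U^\circ(\theta)=\inf_{\text{trees for }\theta}\mathbb E[V(T)]. \tag{3}
$$

A separating equilibrium remains one when burning is added. Therefore *every* separating equilibrium, with or without burning, has $U\le U^\circ$.

To see the connection with FK, take one signal and a chain $\theta=t_0>t_1>\dots>t_L$ with masses $S(\theta)/S(t_k)$. Its temptation is a Riemann sum for their equilibrium cost, $S(\theta)\int_0^\theta V'(t)/S(t)\,dt$. With more signals, branching matters.

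**Example 1.** Two specialists have benefit $0$ and strains $(1,3)$ and $(3,1)$. A generalist has benefit $1$ and strain $(c,c)$. Facing either specialist alone, she could separate at cost $c/3$ whenever $c\le3$. Facing both, she heads a tree with mass $c/4$ on each, whose temptation is $c/2$. So separation is impossible for $c>2$. For $c\le2$, the action $(1/4,1/4)$ achieves waste $c/2$.

**Remark 1.** Parts 1 and 2 extend to a benefit $V(\hat\theta,\theta)$ that also depends on the true type. Suppose the agent can attach a free message to her action, and that some off-path response gives all types zero benefit. Use $V(\theta_u,\theta_{u'})-V(\theta_{u'},\theta_{u'})$ in the definition of temptation and $V(\theta,\theta)$ in part 1. The proof is unchanged. If burning is the only signal, trees are mixtures of chains, and $K$ is the Rockafellar–Rochet construction.

### 3.2. When is Dissipation Constant?

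Call an environment *homogeneous* if $\Theta$ is a subset of a vector space that is closed under positive scaling, $V>0$, and there are $\beta,\sigma>0$ such that

$$
V(\alpha\theta)=\alpha^\beta V(\theta)\quad\text{and}\quad S(\alpha\theta)=\alpha^{-\sigma}S(\theta)\qquad\text{for all }\alpha>0.
$$

Talents may combine in any way, both in the benefit and in each strain. Define the *convex envelope*

$$
\check V(\theta):=\inf\bigl\{\mathbb E[V(T)]:\ \mathbb E[S(T)]\le S(\theta)\bigr\}\le V(\theta),
$$

where $T$ ranges over finitely supported random types. It is the lowest average benefit of a population that is, on average, as good as $\theta$ at every signal.

**Theorem 2.** *In a homogeneous environment:*

1. *With money burning added, the least waste ratio is*
$$
W^\circ(\theta)=1-\frac{\sigma}{\beta+\sigma}\cdot\frac{\check V(\theta)}{V(\theta)}.
$$
2. *Without money burning, a separating equilibrium exists if and only if $\check V=V$. Every separating equilibrium then has waste ratio $\beta/(\beta+\sigma)$ at every type.*

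The proof is in Appendix A. In the equilibrium constructed there, type $\theta$ burns $V(\theta)-\check V(\theta)$. She then spends FK's fraction $\beta/(\beta+\sigma)$ of the remainder on the other signals. Burning gives no type any cost advantage, yet separation is impossible without it as soon as $\check V\ne V$.

**Example 2.** Let there be $n\ge2$ talents $\theta\in\mathbb R^n_{>0}$, each with its own signal. Let $S_i(\theta)=\theta_i^{-\sigma}$ and $V(\theta)=(\sum_i\theta_i^\eta)^{\beta/\eta}$, where $\eta\ne0$. With $c:=S(\theta)$ and $q:=-\eta/\sigma$, we have $V=h(c)^{-\beta/\sigma}$ for $h(c):=(\sum_ic_i^q)^{1/q}$.

If $\eta\ge-\sigma$, then $h$ is concave and increasing. So $V$ is convex and decreasing in $c$, $\check V=V$, and waste is $\beta/(\beta+\sigma)$.

If $\eta<-\sigma$, then $q>1$ and $\check V=\|c\|_1^{-\beta/\sigma}$. Indeed, this function is convex, decreasing and below $V$. It is approached as $\varepsilon\to0$ by the population with weight $c_i/\|c\|_1$ on the strain $(1-\varepsilon)\|c\|_1e_i+\varepsilon c$, where $e_i$ is the $i$th unit vector. Hence

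$$
W^\circ(\theta)=1-\frac{\sigma}{\beta+\sigma}\left(\frac{\|c\|_q}{\|c\|_1}\right)^{\beta/\sigma}.
$$

So FK's constant survives exactly until complementarity reaches $\eta=-\sigma$. Beyond that point, types with equal talents waste the largest share, and that share tends to one as $n$ grows.

The second class lets elasticities differ across talents and signals. Call an environment *isoelastic* if $\Theta=\mathbb R^n_{>0}$ and

$$
V(\theta)=s\prod_i\theta_i^{\beta_i},\qquad S_j(\theta)=\prod_i\theta_i^{-\sigma_{ji}},
$$

where $s>0$, and $\boldsymbol\beta\ne0$ and $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_m$ are vectors in $\mathbb R^n$. Consider the linear program

$$
\rho:=\min\Bigl\{\sum_jy_j:\ y\ge0,\ \sum_jy_j\boldsymbol\sigma_j=\boldsymbol\beta\Bigr\}. \tag{4}
$$

**Theorem 3.** *In an isoelastic environment, if (4) is feasible, then a separating equilibrium exists and*
$$
W(\theta)=W^\circ(\theta)=\frac{\rho}{1+\rho}\qquad\text{for every }\theta.
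$$
*If (4) is infeasible, then any separating equilibrium, with or without money burning, dissipates every type's entire surplus.*

The proof is in Appendix A. With one talent and one signal, $\rho=\beta/\sigma$. In general, the signals must be combined so that they respond to talents in the same proportions as the benefit does. For instance, if $\boldsymbol\beta=(1,1)$, separate tests with elasticities $(1,0)$ and $(0,1)$ waste $2/3$ of the surplus. Adding a test with elasticities $(1,1)$ lowers waste to $1/2$.

### 3.3. Beyond Constant Elasticities

With money burning, formula (3) can be approximated and compared across environments with no parametric assumption.

**Proposition 1.** *Suppose money can be burned.*

1. *Restricting (3) to trees of depth at most $k$ understates $W^\circ(\theta)$ by at most $1/(k+1)$.*
2. *Consider environments $(V_1,S_1)$ and $(V_2,S_2)$ with the same types and number of signals. Suppose that whenever $V_1(t)<V_1(\theta)$,*
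$$
V_2(t)V_1(\theta)\le V_1(t)V_2(\theta)\quad\text{and}\quad\frac{S_{2j}(t)}{S_{2j}(\theta)}\le\frac{S_{1j}(t)}{S_{1j}(\theta)}\ \text{ for all }j.
$$
*Then $W_2^\circ\ge W_1^\circ$ wherever both are defined.*

**Proof.** Suppose a node's benefit is at least its parent's. Delete the node and attach its children to the parent. This preserves (2). It moves the node's probability to the parent, so $\mathbb E[V(T)]$ does not rise. Repeating this pruning gives a tree in which benefits strictly fall along every edge.

For part 1, take $\delta>V(\theta)/(k+1)$ and prune any tree with respect to $V_\delta:=\delta\lfloor V/\delta\rfloor$. Since $V_\delta(\theta)\le k\delta$, the result has depth at most $k$. Since $V_\delta\le V\le V_\delta+\delta$, the value $\mathbb E[V(T)]$ has risen by at most $\delta$. Let $\delta$ decrease to $V(\theta)/(k+1)$.

For part 2, take a tree in environment 1, pruned with respect to $V_1$. By the hypothesis on strains, it is also a tree in environment 2. By the hypothesis on benefits, $V_2(T)/V_2(\theta)\le V_1(T)/V_1(\theta)$. Now apply (3). ∎

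The error in part 1 does not depend on the number of talents or signals. Part 2 is the multidimensional form of FK's Theorem 3: steeper benefits and flatter strains raise waste.

## 4. What if Types Pool?

Money burning may be unavailable, and equilibria may pool. This section shows that $U^\circ$ still governs how much a type can lose.

Let $F$ be a prior under which $V$ is integrable and $S$ is measurable. Let the agent's reward be the posterior mean of $V$. An *equilibrium* consists of a Borel reward schedule $w$, with values between $0$ and $\sup V$, and a joint distribution $\pi$ of $(\theta,x)$ with marginal $F$. Almost surely, $w(x)=\mathbb E_\pi[V(\theta)\mid x]$ and $x$ attains

$$
U(\theta):=\sup_{x'}\,[w(x')-x'\cdot S(\theta)].
$$

For an action $x$ and a number $r$, let $G(x,r):=\{t:r-x\cdot S(t)>U(t)\}$. These are the types who would gain if $x$ earned $r$.

**Definition 2.** An equilibrium *satisfies D1* if every nonempty $G(x,r)$ contains a type with $V(t)<r$.

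For compact $\Theta$ and continuous $V$ and $S$, this is the usual D1 test of an outcome (Cho and Kreps, 1987; Banks and Sobel, 1987). That test confines beliefs after $x$ to the minimizers of $U(t)+x\cdot S(t)$. Such a belief can deter $x$ exactly when some minimizer has $V(t)$ no greater than the minimum. In that case the minimizer lies in every nonempty $G(x,r)$ and has $V(t)<r$. Otherwise, by compactness, $V\ge r$ throughout $G(x,r)$ for $r$ slightly above the minimum.

**Theorem 4.** *Whether or not money burning is available:*

1. *Every equilibrium that satisfies D1, under any prior, has $U\ge U^\circ$ at every type.*
2. *A separating equilibrium satisfies D1 if and only if its payoff is $U^\circ$.*
3. *Suppose $\Theta$ is a compact metric space, $V$ and $S$ are continuous, and $F$ has full support. Let $F_k$ have density proportional to $e^{-kV}$ with respect to $F$. Then each $F_k$ admits an equilibrium that satisfies D1, and the payoffs of any sequence of such equilibria converge uniformly to $U^\circ$.*

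So the best payoff from separation with burning is also the guarantee under D1. Since expected signaling costs equal $\mathbb E[V-U]$, part 1 bounds them by $\mathbb E[K^\circ]$ in every equilibrium that satisfies D1. Part 3 says that the guarantee cannot be raised for any type without knowing the prior. Under a pessimistic prior, being pooled with worse types plays the role of burning money. Its proof is in Appendix B.

**Proof of parts 1 and 2.** In a least-cost equilibrium with burning, let $X(\theta)$ be type $\theta$'s choice of the original signals. Let $R(\theta)\le V(\theta)$ be her benefit net of the added burning. Then

$$
R(\theta)-X(\theta)\cdot S(t)\le U^\circ(t)\quad\text{for all }t,\text{ with equality at }t=\theta. \tag{5}
$$

Let $U$ satisfy D1, and suppose $Z:=\{t:U(t)<U^\circ(t)-\delta\}$ is nonempty for some $\delta>0$. Take $\theta\in Z$. By (5), the set $G(X(\theta),R(\theta)-\delta)$ contains $\theta$ and is contained in $Z$. D1 therefore gives a type $t\in Z$ with $V(t)<V(\theta)-\delta$. Repeating this step indefinitely contradicts $V\ge0$. This proves part 1.

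Separating equilibria have $U\le U^\circ$, so one that satisfies D1 has $U=U^\circ$. Conversely, let $U=U^\circ$, and suppose some $G(x,r)$ is nonempty with $V\ge r$ throughout. In the game with burning, let each $t\in G(x,r)$ switch to $x$ and burn $V(t)-r$. Let all other types keep their least-cost actions. Each type $t$ now receives $\max\{U^\circ(t),\,r-x\cdot S(t)\}$, and no imitation gives more. This separating equilibrium improves on $U^\circ$ for some type, a contradiction. ∎

Pooling can do much better than the guarantee. The next example concerns muddled information (Frankel and Kartik, 2019), in which signals reflect traits that the market does not value.

**Example 3.** Take an isoelastic environment in which (4) is infeasible, and let $z:=\ln\theta$ be standard normal in $\mathbb R^n$. Let $\hat{\boldsymbol\beta}$ be the Euclidean projection of $\boldsymbol\beta$ on the convex cone generated by the $\boldsymbol\sigma_j$, and put $d:=\boldsymbol\beta-\hat{\boldsymbol\beta}$. Let $y$ solve (4) for $\hat{\boldsymbol\beta}$, with value $\hat\rho$. Have agents play strategy (6) of Appendix A for the benefit $\hat V:=s\,\mathbb E[e^{d\cdot z}]\,e^{\hat{\boldsymbol\beta}\cdot z}$.

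Projection gives $d\cdot\boldsymbol\sigma_j\le0$, with equality when $y_j>0$. Hence $d\cdot z$ is independent of the action, $\mathbb E[V\mid x]=\hat V$, and we have an equilibrium. It satisfies D1: moving $z$ in direction $-d$ leaves $U$ unchanged, weakly lowers every strain, and sends $V$ to zero. Expected costs are the fraction $\hat\rho/(1+\hat\rho)$ of expected surplus.

For instance, let $\boldsymbol\beta=(1,0)$, and let the only test have elasticities $(1,1)$ in ability and test-taking skill. This equilibrium wastes one third of the surplus, whereas separation would waste all of it.

## 5. Application: Breadth and Waste

FK show that signaling tournaments approach full dissipation as the field grows. Rewarding many talents has the same effect in a field of fixed size.

Let $N\ge2$ agents compete for one prize of value one. Each has $n\ge2$ talents, and all log talents are independent standard normals. The prize goes to the agent with the highest inferred *merit* $M(\theta)$. Assume that $M$ is continuous and nondecreasing, with a continuous distribution function $F_M$. Assume also that $M$ *treats talents alike*: it is invariant under some transitive group of permutations of the coordinates. In a symmetric separating equilibrium, the benefit is $V(\theta)=F_M(M(\theta))^{N-1}$.

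Allow any finite set of signals whose strains are continuous and satisfy $S(\alpha\theta)\le\alpha^{-\sigma}S(\theta)$ for all $\alpha\in(0,1)$, where $\sigma>0$. Money burning qualifies, and including it ensures that separation is possible.

**Proposition 2.** *There is a universal constant $\kappa>0$ such that, in every symmetric separating equilibrium of such a tournament, total expected signaling costs are at least*
$$
1-\frac{2\sigma}{\kappa\sqrt{\ln n}}.
$$
*For fixed $N$ and $\sigma$, the order $1/\sqrt{\ln n}$ is attained when $M(\theta)=\max_i\theta_i$ and $S_i(\theta)=\theta_i^{-\sigma}$.*

An agent who is slightly worse at everything has nearly the same costs. When many talents count, she is also much less likely to win. Deterring her therefore absorbs almost the whole expected prize. The proof in Appendix C combines (3) with a threshold inequality of Keller, Mossel and Sen (2012).

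## 6. Conclusion

Under additive multiplicative costs, one quantity, the temptation of trees of imitators, determines both the possibility and the least cost of separation. FK's invariance to stakes and difficulty holds in any dimension. In homogeneous environments their constant is exact when the benefit equals its convex envelope, and is a lower bound otherwise.

The results add a consideration to the design of tests. In one dimension, a test is less wasteful if it discriminates more sharply between types. With several talents, it also matters whether the available tests combine talents as the market does. Testing complementary talents separately can make separation very costly or impossible.

There are three main limitations. The duality uses the form of costs, and does not cover general nonlinear interactions between type and action. Actions are observed without noise. Finally, Theorem 4 gives the exact guarantee across priors, but it does not identify the pooling equilibria that arise under a given prior.

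## Appendix A. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $\rho:=\beta/\sigma$.

*Step 1: An upper bound on payoffs.* For $\alpha\in(0,1)$, consider the chain with types $\alpha^k\theta$ and masses $\alpha^{k\sigma}$, for $k=0,\dots,L$. It is a tree in the game with burning. As $L\to\infty$, its temptation tends to

$$
\frac{\alpha^\sigma(1-\alpha^\beta)}{1-\alpha^{\beta+\sigma}}\,V(\theta).
$$

Letting $\alpha\to1$ gives $U^\circ\le V/(1+\rho)$. Next, if $\mathbb E[S(T)]\le S(\theta)$, averaging (5) over $T$ gives

$$
U^\circ(\theta)\le\mathbb E[U^\circ(T)]\le\mathbb E[V(T)]/(1+\rho).
$$

Hence $U^\circ\le\check V/(1+\rho)$.

*Step 2: Attaining the bound.* For $c\in\mathbb R^m_{>0}$, let $f(c):=\inf\{\mathbb E[V(T)]:\mathbb E[S(T)]\le c\}$, so that $\check V=f\circ S$. The function $f$ is finite because $S(\alpha\theta)\le c$ for large $\alpha$. It is nonnegative, nonincreasing, convex, and homogeneous of degree $-\rho$.

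Let $-\xi$ be a subgradient of $f$ at $c=S(\theta)$. Then $\xi\ge0$, and differentiating along the ray through $c$ gives $\xi\cdot c=\rho f(c)$. Let $\theta$ choose $\xi/(1+\rho)$ and burn $V(\theta)-\check V(\theta)$. A type $t$ who makes this choice receives

$$
f(c)-\frac{\xi\cdot S(t)}{1+\rho}=\frac{f(c)-\xi\cdot(S(t)-c)}{1+\rho}\le\frac{\check V(t)}{1+\rho},
$$

with equality at $t=\theta$. These choices form a separating equilibrium with payoff $\check V/(1+\rho)$, proving part 1. If $\check V=V$, nothing is burned.

*Step 3: No burning.* Take a separating equilibrium without burning, with costs $C^*$. For $\alpha\in(0,1)$, type $\theta$ does not gain by imitating $\alpha\theta$, so

$$
C^*(\theta)\le(1-\alpha^\beta)V(\theta)+\alpha^\sigma C^*(\alpha\theta).
$$

Iterating and using $C^*\le V$ gives $C^*(\theta)\le V(\theta)(1-\alpha^\beta)/(1-\alpha^{\beta+\sigma})$. Letting $\alpha\to1$, we obtain

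$$
V/(1+\rho)\le U\le U^\circ=\check V/(1+\rho).
$$

Since $\check V\le V$, equality holds throughout. This proves part 2. ∎

**Proof of Theorem 3.** Normalize $s=1$. If $y$ solves (4), define

$$
X_j(\theta):=\frac{y_j}{1+\rho}\cdot\frac{V(\theta)}{S_j(\theta)}. \tag{6}
$$

Each type's payoff is then $V/(1+\rho)$. With $z:=\ln t-\ln\theta$, the incentive constraint in (1) reads

$$
\frac{1}{1+\rho}e^{\boldsymbol\beta\cdot z}+\sum_j\frac{y_j}{1+\rho}e^{-\boldsymbol\sigma_j\cdot z}\ge1.
$$

The weights sum to one and the weighted exponents sum to zero, so Jensen's inequality verifies it. Hence $W^\circ\le W\le\rho/(1+\rho)$.

Now add burning, and do not assume that (4) is feasible. Multiplying all types in a tree coordinatewise by a fixed positive vector preserves (2) and scales all benefits by a common factor. So $U^\circ=\omega V$ for a constant $\omega\ge0$. In a least-cost equilibrium, let type $(1,\dots,1)$ choose $x$ and burn $b$. By (1), the function

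$$
z\mapsto\omega e^{\boldsymbol\beta\cdot z}+b+\sum_jx_je^{-\boldsymbol\sigma_j\cdot z}
$$

is at least one on $\mathbb R^n$ and equals one at zero. Its gradient vanishes there, so $\omega\boldsymbol\beta=\sum_jx_j\boldsymbol\sigma_j$.

If $\omega>0$, then $x/\omega$ is feasible in (4), and $1-\omega\ge\sum_jx_j\ge\omega\rho$. Thus $W^\circ\ge\rho/(1+\rho)$ when (4) is feasible. When it is infeasible, $U^\circ=0$, and so every separating payoff is zero. ∎

## Appendix B. Proof of Theorem 4, Part 3

Let $\bar V:=\max V$. Let $Q:=[0,L]^m$, with $L$ so large that every action outside $Q$ costs every type more than $\bar V$. Payoffs are nonnegative, so only actions in $Q$ can be optimal. All payoff functions below are therefore uniformly bounded and equicontinuous.

*Step 1: Existence.* Fix any full-support prior. We use the perturbation of Azevedo and Gottlieb (2017), which places a small mass of top-value agents at every action.

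Let $Q_\ell\subset Q$ be a finite $1/\ell$-dense set containing zero, and let $\varepsilon_\ell:=1/(\ell|Q_\ell|)$. Consider pairs $(w,\pi)$, where $w\in[0,\bar V]^{Q_\ell}$ and $\pi$ is a distribution on $\Theta\times Q_\ell$ whose marginal is the prior. Map $(w,\pi)$ to the pairs $(w',\pi')$ such that $\pi'$ maximizes the expectation of $w(x)-x\cdot S(\theta)$ and

$$
w'(x)=\frac{\int_{\Theta\times\{x\}}V\,d\pi+\varepsilon_\ell\bar V}{\pi(\Theta\times\{x\})+\varepsilon_\ell}.
$$

In the weak topology, the domain is compact and convex, and the correspondence has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point $(w_\ell,\pi_\ell)$. Define

$$
U_\ell(\theta):=\max_{x\in Q_\ell}[w_\ell(x)-x\cdot S(\theta)],\qquad r_\ell(x):=\min_t\,[U_\ell(t)+x\cdot S(t)].
$$

Then $r_\ell\ge w_\ell$ on $Q_\ell$, and the following hold.

- (a) On the support of $\pi_\ell$, we have $U_\ell(\theta)+x\cdot S(\theta)=r_\ell(x)\le\bar V$, and $r_\ell(x)=w_\ell(x)$.
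- (b) For every continuous $\phi$ on $Q$, we have $\left|\int\phi(x)[r_\ell(x)-V(\theta)]\,d\pi_\ell\right|\le\bar V\max|\phi|/\ell$.
- (c) For each $x\in Q_\ell$, some minimizer $t$ in the definition of $r_\ell(x)$ has $V(t)\le r_\ell(x)$.

Property (a) is optimality, and (b) follows from the formula for $w'$. For (c), if $x$ has positive probability, then $w_\ell(x)$ is at least the mean of $V$ among the types choosing $x$, and almost all those types are minimizers. If $x$ has probability zero, then $r_\ell(x)\ge w_\ell(x)=\bar V$.

Along a subsequence, $U_\ell\to U$ uniformly and $\pi_\ell\to\pi$ weakly. Then $r_\ell$ converges uniformly to $r(x):=\min_t[U(t)+x\cdot S(t)]$. Set $w:=\min\{r,\bar V\}$.

We have $w(x)-x\cdot S(\theta)\le U(\theta)$ everywhere, and (a) gives equality on the support of $\pi$. That support is compact and projects onto $\Theta$, so $U$ is the payoff generated by $w$. By (b), $w(x)=\mathbb E_\pi[V\mid x]$. By compactness, (c) passes to the limit for every $x\in Q$. Its conclusion is immediate outside $Q$, where $r>\bar V$. So $(w,\pi)$ is an equilibrium that satisfies D1.

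*Step 2: Convergence.* Let $(w_k,\pi_k)$ be equilibria under $F_k$ that satisfy D1, with payoffs $U_k$. By part 1 and equicontinuity, it suffices to show that every subsequential uniform limit $U$ satisfies $U\le U^\circ$.

Fix $\theta$ and $\varepsilon>0$, and put $v:=V(\theta)$. Let $B$ be an open ball around $\theta$, of radius at most $\varepsilon$, on which $V\le v+\varepsilon$. Let $E$ be the event $w_k(x)\ge v+2\varepsilon$. Bayes' rule gives $\mathbb E_{\pi_k}[(w_k-V)\mathbf 1_E]=0$. Comparing positive and negative parts,

$$
\varepsilon\,\pi_k(E\text{ and type in }B)\le\bar V\,F_k(V\ge v+2\varepsilon).
$$

Hence

$$
\pi_k(E\mid\text{type in }B)\le\frac{\bar Ve^{-k\varepsilon}}{\varepsilon F(B)},
$$

which is below one for large $k$. For such $k$, some type in $B$ has an optimal action whose reward is below $v+2\varepsilon$.

Let $\varepsilon\to0$, with $k\to\infty$ fast enough along the subsequence, and take a limit point $(X(\theta),R(\theta))$ of these actions and rewards. Then $R(\theta)\le V(\theta)$. Moreover, $R(\theta)-X(\theta)\cdot S(t)\le U(t)$ for all $t$, with equality at $t=\theta$. If each $\theta$ chooses $X(\theta)$ and burns $V(\theta)-R(\theta)$, we obtain a separating equilibrium with payoff $U\ge0$. Hence $U\le U^\circ$. ∎

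## Appendix C. Proof of Proposition 2

We use the following result of Keller, Mossel and Sen (2012, Theorem 1.4 and Proposition 1.6). There is a universal $\kappa>0$ with this property. Let $z$ be standard normal in $\mathbb R^n$, and let $A$ be an increasing Borel set that is invariant under a transitive group of coordinate permutations. Then $p(\tau):=\mathbb P(z-\tau\mathbf 1\in A)$ is differentiable, and

$$
-p'(\tau)\ge\kappa\sqrt{\ln n}\;p(\tau)\bigl(1-p(\tau)\bigr). \tag{7}
$$

*The bound.* The chain with types $\alpha^k\theta$ and masses $\alpha^{k\sigma}$ is a tree in the game with burning. Apply (3), let the chain's length grow, and then let $\alpha\to1$. Because $V$ is bounded and continuous, every separating payoff satisfies

$$
U(\theta)\le\int_0^\infty\sigma e^{-\sigma\tau}V(e^{-\tau}\theta)\,d\tau.
$$

For $v\in(0,1)$, let $p_v(\tau):=\mathbb P(V(e^{-\tau}\theta)>v)$. Since $F_M(M(\theta))$ is uniform, $1-p_v(0)=v^{1/(N-1)}$. By (7), the nonpositive function $\ln(1-p_v)$ has derivative at least $\kappa\sqrt{\ln n}\,p_v$. Therefore

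$$
\mathbb E[U]\le\sigma\int_0^1\!\!\int_0^\infty p_v(\tau)\,d\tau\,dv\le\frac{\sigma}{\kappa\sqrt{\ln n}}\int_0^1\frac{-\ln v}{N-1}\,dv=\frac{\sigma}{(N-1)\kappa\sqrt{\ln n}}.
$$

Total expected costs are $N\,\mathbb E[V-U]=1-N\,\mathbb E[U]$. Since $N/(N-1)\le2$, the bound follows.

*Sharpness.* Let $M(\theta)=\max_i\theta_i$, $S_i(\theta)=\theta_i^{-\sigma}$ and $B:=F_M^{N-1}$. Let a type with merit $y$ use only the signal of her best talent, at level $\int_0^yt^\sigma\,dB(t)$. A type with merit $y'$ who imitates her receives at most

$$
\int_0^y\bigl[1-(t/y')^\sigma\bigr]\,dB(t).
$$

This expression is maximized at $y=y'$, where it is nonnegative and equals that type's own payoff. So the strategy is a separating equilibrium.

Total expected payoffs equal $\mathbb E[1-(Y_2/Y_1)^\sigma]$, where $Y_1>Y_2$ are the two highest merits. Each agent's log merit is a maximum of $n$ standard normals. By the Gumbel limit for such maxima, $\sqrt{2\ln n}\,\ln(Y_1/Y_2)$ converges in distribution to the gap between the top two of $N$ independent Gumbel variables. That gap is almost surely positive. By Fatou's lemma, $\liminf_n\sqrt{\ln n}\;\mathbb E[1-(Y_2/Y_1)^\sigma]>0$. ∎
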